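\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\n}[1]{\Vert #1\Vert}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title[An isoperimetric criterion for transport networks]{An isoperimetric criterion for domain-uniform stabilizability and spatial decay in positive passive transport networks}
\author{Claude}
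\date{Autonomous unpublished manuscript}

\begin{abstract}
A chain of transport equations with point controls is known to be stabilizable uniformly in the domain size exactly when the gaps between the controls are bounded. We extend this characterization to finite networks of arbitrary topology. We assume that the couplings are nonnegative and do not increase the energy, and that the travel times are bounded from below. For Dirichlet and for Neumann coupling, a family of such networks is domain-uniformly stabilizable if and only if it satisfies an isoperimetric inequality. For a conserved flow, this inequality bounds the volume of every subnetwork by a fixed multiple of the flow entering it from outside or through a control. We estimate the best achievable state cost from both sides in terms of the isoperimetric constant, with optimal exponents. The same inequality, imposed on controls and sensors, is necessary and sufficient for uniform exponential decay of perturbations in linear-quadratic optimal boundary control.
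\end{abstract}

\maketitle

\section{Introduction}

A controller for a large system should confine the effect of a local disturbance to a neighborhood of its source. For optimal controls, locality in time is closely related to the turnpike property. It follows from stabilizability and detectability~\cite{GSS}; see~\cite{Gugat} for a recent turnpike result on gas networks. Locality in space has been proved for graph-structured problems~\cite{Shin,GS} and for partial differential equations with distributed control~\cite{GSW,GOSW}. The results for partial differential equations rest on \emph{domain-uniform} stabilizability and detectability. The first property asks for controls that achieve
\begin{equation}\label{eq:stab}
 \n{x(t)}\leq Me^{-kt}\n{x^0},\qquad t\geq0,
\end{equation}
with $M,k>0$ independent of the domain.

Oppeneiger, Schaller and Worthmann~\cite[Theorems~2 and~4]{OSW} characterized this property for a chain of transport equations with uniformly separated point controls of Dirichlet or Neumann type. It holds precisely when the gaps between consecutive controls are bounded. They observed the resulting spatial decay in simulations, and they named more complex networks as a topic for future work.

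For a fixed network, much is known about asymptotic behavior~\cite{KS}, controllability~\cite{EKNS,CFMS} and feedback design~\cite{BAB}. Stability of positive boundary-coupled systems has been described by spectral radius conditions~\cite{EM,EZZL}. For the heat equation on graphs, relative denseness of the control set is sufficient for stabilizability~\cite{MSST}. We are not aware of a geometric characterization of domain-uniform stabilizability for point-controlled transport beyond the chain. The argument for the chain uses that every characteristic meets a control after a bounded time. On a network, part of the material may circulate forever without meeting one.

In this paper we give such a characterization for all finite networks with nonnegative, energy non-increasing couplings and travel times at least $\Delta>0$. Cycles, unbounded degrees, variable velocities and incommensurable travel times are allowed. The largest gap is replaced by an isoperimetric constant $\Theta_c$, and we prove the following.
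\begin{itemize}
\item Domain-uniform stabilizability is equivalent to boundedness of $\Theta_c$, for Dirichlet coupling (Theorem~\ref{thm:D}) and for Neumann coupling (Theorem~\ref{thm:N}). A decentralized feedback then suffices.
\item For Dirichlet coupling, the best achievable state cost lies between $\sqrt{\Delta\Theta_c}/12$ and $2\Theta_c^2/\Delta$. Neither exponent of $\Theta_c$ can be improved.
\item A criterion of bounded distances remains valid on nondegenerate networks of subexponential growth (Corollary~\ref{cor:gap}). In general it is neither necessary nor sufficient.
\item Perturbations in optimal Dirichlet boundary control decay exponentially, uniformly in the network and the horizon, if and only if the isoperimetric constants of the controls and of the sensors are bounded (Theorem~\ref{thm:OC}). With full observation only the controls matter. This proves the decay seen numerically in~\cite{OSW}.
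\end{itemize}
We use three known tools: the discrete Cheeger inequality~\cite{Cheeger,LS}, Datko's passage from integral to exponential estimates~\cite{Datko}, and the scaling argument of~\cite{GSS,GSW,GOSW}. The new steps are Lemmas~\ref{lem:upper} and~\ref{lem:lower}. The first transfers Cheeger's inequality to transport with arbitrary travel times. The second shows that no control, whatever its sign or size, can compensate for a large isoperimetric constant.

Section~\ref{sec:prob} introduces the networks and the constant $\Theta_c$. Sections~\ref{sec:D} and~\ref{sec:N} treat Dirichlet and Neumann coupling. Section~\ref{sec:OC} concerns optimal control, and Section~\ref{sec:ex} contains the examples that establish sharpness.

\section{Problem Statement}\label{sec:prob}

A \emph{network} consists of a finite set $E$ of pipes, travel times $\tau_i\geq\Delta>0$ and weights $q_i>0$ for $i\in E$, a coupling matrix $K\in\R^{E\times E}$, and a set $E_c\subset E$ of pipes with a controlled inlet. We equip $\R^E$ and $X:=\prod_{i\in E}L^2(0,\tau_i)$ with the inner products
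\[
 (y,z):=\sum_{i\in E}q_iy_iz_i,\qquad
 \langle x,p\rangle:=\sum_{i\in E}q_i\int_0^{\tau_i}x_ip_i\dd\omega
\]
and the norms $|\cdot|$ and $\n{\cdot}$. Adjoints of matrices refer to $(\cdot,\cdot)$. For $S\subset E$ let $\chi_S$ be its indicator vector, and put
\[
 q(S):=\sum_{i\in S}q_i,\qquad \vol(S):=\sum_{i\in S}q_i\tau_i .
\]
Multiplication by $\chi_{E_c}$ is denoted by $\Pi_c$, and its range $U$ is the space of control values.

The state obeys
\begin{equation}\label{eq:transport}
 \dot x_i(\omega,t)=-x_i'(\omega,t)\quad\text{on }(0,\tau_i)\times\R_{\geq0},\qquad x(\cdot,0)=x^0 .
\end{equation}
The coordinate $\omega$ is the travel time from the inlet, so positive velocities that depend on the pipe and on the position are included. We write $x^\inn(t):=(x_i(0,t))_{i}$ and $x^\out(t):=(x_i(\tau_i,t))_{i}$. For a control $u$ with values in $U$, the Dirichlet coupling is
\begin{equation}\label{eq:DBC}
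 x^\inn=Kx^\out+u,
\end{equation}
and the Neumann coupling is
\begin{equation}\label{eq:NBC}
 (x')^\inn=K(x')^\out+u .
\end{equation}

Let $\cK$ be the set of matrices $P\in\R^{E\times E}$ such that
\begin{itemize}
\item[(A1)] $P_{ij}\geq0$ for all $i,j$ (positivity) and $|Py|\leq|y|$ for all $y$ (passivity),
\item[(A2)] $\sigma_i(P):=2q_i-\sum_j(q_iP_{ij}+q_jP_{ji})\geq0$ for all $i$.
\end{itemize}
\emph{We assume $K\in\cK$ throughout.} The set $\cK$ is closed under taking adjoints and under multiplication by coordinate projections.

Condition (A2) is only a normalization. Suppose that $K$ satisfies (A1). The Perron--Frobenius theorem, applied to the irreducible blocks of $K+K^*$, gives a vector $a$ with positive entries and $(K+K^*)a\leq2a$. Replace $x_i,u_i,q_i,K_{ij}$ by $x_i/a_i,\,u_i/a_i,\,q_ia_i^2,\,K_{ij}a_j/a_i$. This preserves the equations, all norms and (A1), and it produces (A2).

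No rescaling is needed for \emph{flow networks}. Here $q_i$ is the flow rate in pipe $i$, and $F_{ij}:=q_iK_{ij}\geq0$ is the rate at which fluid passes from pipe $j$ to pipe $i$. Conservation of the flow, with possible supply and discharge, reads
\[
 \sum\nolimits_jF_{ij}\leq q_i,\qquad \sum\nolimits_iF_{ij}\leq q_j .
\]
This gives (A2) at once and (A1) by the Cauchy--Schwarz inequality. The state is a concentration, and $\n{\cdot}$ is its $L^2$-norm with respect to fluid volume. The chain of~\cite{OSW} on $(0,a_n)$, with velocity $c$ and access points $0=a_0<a_1<\dots$, is the flow network with
\begin{equation}\label{eq:chain}
 E=E_c=\{1,\dots,n\},\quad \tau_i=(a_i-a_{i-1})/c,\quad q_i=c,\quad K_{ij}=\delta_{i,j+1}.
\end{equation}

We consider a family of networks, indexed by $L$ in an arbitrary set, with a common lower bound $\Delta$. The index is usually suppressed.

\begin{definition}[Domain-uniform stabilizability, cf.~\cite{GOSW,OSW}]\label{def:stab}
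The family is \emph{domain-uniformly stabilizable} if there are $M,k>0$ with the following property. For every $L$ and every initial state $x^0$, some $u\in L^2(\R_{\geq0},U)$ yields~\eqref{eq:stab}.
\end{definition}

The state space is $X$ for Dirichlet coupling. For Neumann coupling it is the $H^1$-space specified in Section~\ref{sec:N}.

\begin{definition}[Isoperimetric constant]
For $P\in\cK$ put
\[
 \cE_P(z):=(z-Pz,z),\qquad
 \Theta(P):=\max_{\emptyset\neq S\subset E}\frac{\vol(S)}{\cE_P(\chi_S)}\in(0,\infty].
\]
The \emph{isoperimetric constant} of the controlled network is $\Theta_c:=\Theta(K_c)$, where $K_c:=(I-\Pi_c)K$.
\end{definition}

Thus $\Theta_c$ is the best constant in $\vol(S)\leq\Theta_c\Phi(S)$, where
\[
 \Phi(S):=\cE_{K_c}(\chi_S)=q(S)-\sum_{i\in S\setminus E_c}\sum_{j\in S}q_iK_{ij}.
\]
In a flow network, $\Phi(S)$ is the flow that enters the pipes of $S$ from outside $S$ or through a control. Singletons show that $\Theta_c\geq\max_i\tau_i$. Note also that $\Theta(P^*)=\Theta(P)$.

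\section{Dirichlet boundary control}\label{sec:D}

We first collect estimates that follow from the method of characteristics. We then relate $\Theta_c$ to the decay of solutions in both directions and deduce the main theorem.

\medskip
\noindent\textbf{Solution formula and basic estimates}.
For $P\in\cK$, $f\in L^2_{\mathrm{loc}}(\R_{\geq0},X)$ and $d\in L^2_{\mathrm{loc}}(\R_{\geq0},\R^E)$ consider
\begin{equation}\label{eq:gen}
 \dot x+x'=f,\qquad x^\inn=Px^\out+d,\qquad x(0)=x^0\in X .
\end{equation}
Solutions are understood along characteristics:
\begin{equation}\label{eq:char}
 x_i(\omega,t)=\int_0^{\min\{\omega,t\}}f_i(\omega-s,t-s)\dd s+
 \begin{cases}x_i^0(\omega-t),&t<\omega,\\ x_i^\inn(t-\omega),&t>\omega.\end{cases}
\end{equation}
The inflow up to time $t$ determines the outflow up to time $t+\Delta$. Stepping forward in time gives a unique solution $x\in C(\R_{\geq0},X)$ with traces $x^\inn,x^\out\in L^2_{\mathrm{loc}}$, and it depends continuously on the data. If also $\dot p+p'=g$ in the sense of~\eqref{eq:char}, then integration of $x_ip_i$ along characteristics shows that $\langle x,p\rangle$ is absolutely continuous with
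\begin{equation}\label{eq:green}
 \frac{\mathrm d}{\mathrm dt}\langle x,p\rangle=(x^\inn,p^\inn)-(x^\out,p^\out)+\langle f,p\rangle+\langle x,g\rangle .
\end{equation}
In particular, \eqref{eq:gen} with $f=0$ and $d=0$ defines a contraction semigroup $\cT_P(t)$.

For $0\leq t-t_0\leq\Delta$ we have
\begin{equation}\label{eq:local}
 \n{x(t)-\cT_P(t-t_0)x(t_0)}\leq\n{d}_{L^2(t_0,t)}+\sqrt\Delta\,\n{f}_{L^2(t_0,t;X)} .
\end{equation}
Indeed, by linearity we may take $x(t_0)=0$ and treat the two inputs separately. If $d=0$, then \eqref{eq:green} gives $\frac{\mathrm d}{\mathrm dt}\n{x}^2\leq2\n{f}\n{x}$. If $f=0$, then $x^\out$ vanishes on $(t_0,t)$, so that $\n{x(t)}=\n{d}_{L^2(t_0,t)}$.

Let $\n{\cdot}_{2}$ denote $L^2$-norms over a time interval $(0,T)$. In~\eqref{eq:local} choose $t_0=0$ if $t\leq\Delta$, and otherwise a minimizer of $\n{x(\cdot)}$ on $[t-\Delta,t]$. This gives
\begin{equation}\label{eq:sup}
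 \max_{0\le t\le T}\n{x(t)}\leq\n{x^0}+\Delta^{-1/2}\n{x}_2+\n{d}_2+\sqrt\Delta\,\n{f}_2 .
\end{equation}
Now suppose that $\n{\cT_P(t)}\leq Me^{-kt}$ with $k>0$. Let $\gamma_l$ be the right-hand side of~\eqref{eq:local} for the interval $(l\Delta,(l+1)\Delta)$. Superposition yields
\begin{equation}\label{eq:conv}
 \n{x(t)}\leq Me^{-kt}\n{x^0}+Me^{k\Delta}\sum_{l=0}^ne^{-k(n-l)\Delta}\gamma_l,\qquad n\Delta\leq t\leq(n+1)\Delta .
\end{equation}
By Young's convolution inequality,
\begin{equation}\label{eq:iss}
 \n{x}_2\leq C\bigl(\n{x^0}+\n{d}_2+\n{f}_2\bigr),
\end{equation}
where $C$ depends only on $M$, $k$ and $\Delta$.

Finally, let $P=K_c$ and $f=0$, and let $d$ take values in $U$. Then $|x^\inn|^2=|Kx^\out|^2-|\Pi_cKx^\out|^2+|d|^2$, and~\eqref{eq:green} gives
\begin{equation}\label{eq:absorbed}
 \n{\Pi_cKx^\out}_2^2\leq\n{x^0}^2+\n{d}_2^2 .
\end{equation}

\medskip
\noindent\textbf{The isoperimetric characterization}.
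The first lemma is Cheeger's inequality for killed Markov chains, cf.~\cite{LS}. We include the standard proof because our weights are different.

\begin{lemma}\label{lem:cheeger}
Let $P\in\cK$ with $\Theta:=\Theta(P)<\infty$, and put $\Lambda:=2\Theta^2/\Delta$. Then $\sum_iq_i\tau_iz_i^2\leq\Lambda\,\cE_P(z)$ for all $z\in\R^E$.
\end{lemma}

\begin{proof}
With $\sigma_i=\sigma_i(P)$, expanding the squares gives
\begin{equation}\label{eq:form}
 2\cE_P(z)=\sum_{i,j}q_iP_{ij}(z_i-z_j)^2+\sum_i\sigma_iz_i^2 .
\end{equation}
Put $V:=\sum_iq_i\tau_iz_i^2$ and $S_s:=\{i:z_i^2>s\}$. We integrate $\vol(S_s)\leq\Theta\,\cE_P(\chi_{S_s})$ over $s>0$, and use~\eqref{eq:form} and the Cauchy--Schwarz inequality:
\begin{align*}
 V&\leq\frac\Theta2\Bigl(\sum_{i,j}q_iP_{ij}|z_i^2-z_j^2|+\sum_i\sigma_iz_i^2\Bigr)\\
 &\leq\frac\Theta2\sqrt{2\cE_P(z)}\,\Bigl(\sum_{i,j}q_iP_{ij}(z_i+z_j)^2+\sum_i\sigma_iz_i^2\Bigr)^{1/2}.
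\end{align*}
The last bracket is at most $\sum_i(4q_i-\sigma_i)z_i^2\leq4V/\Delta$. Hence $V\leq\Theta\sqrt{2\cE_P(z)V/\Delta}$, which is the claim.
\end{proof}

The form $\cE_P$ is not the dissipation rate of~\eqref{eq:gen}, and it does not involve the travel times. We therefore apply it to the vector of time-integrated outflows, and not to the state at a fixed time.

\begin{lemma}\label{lem:upper}
In the setting of Lemma~\ref{lem:cheeger}, $x(t)=\cT_P(t)x^0$ satisfies
\[
 \int_0^\infty\n{x(t)}^2\dd t\leq\Lambda\n{x^0}^2,\qquad \n{x(t)}^2\leq e^{1-t/\Lambda}\n{x^0}^2 .
\]
\end{lemma}

\begin{proof}
Fix $T>0$ and put $y_i:=\n{x_i^\inn}_{L^2(0,T)}$ and $w_i:=\n{x_i^\out}_{L^2(0,T)}$. Since $P$ has nonnegative entries, the triangle inequality gives $y\leq Pw$ componentwise. By~\eqref{eq:char},
\[
 w_i(w_i-y_i)\leq\max\{0,w_i^2-y_i^2\}\leq\n{x_i^0}_{L^2(0,\tau_i)}^2 .
\]
Therefore $\cE_P(w)\leq(w-y,w)\leq\n{x^0}^2$, and Lemma~\ref{lem:cheeger} gives $\sum_iq_i\tau_iw_i^2\leq\Lambda\n{x^0}^2$. We let $T\to\infty$ and use $x_i(\omega,t)=x_i^\out(t+\tau_i-\omega)$ to obtain
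\[
 \int_0^\infty\n{x(t)}^2\dd t\leq\sum_iq_i\tau_i\n{x_i^\out}_{L^2(0,\infty)}^2\leq\Lambda\n{x^0}^2 .
\]
Apply this estimate with initial state $x(t)$. It shows that $W(t):=\int_t^\infty\n{x(s)}^2\dd s$ satisfies $W\leq-\Lambda\dot W$, so $W(t)\leq\Lambda e^{-t/\Lambda}\n{x^0}^2$. As $\n{x(\cdot)}$ is non-increasing, $\Lambda\n{x(t)}^2\leq W(t-\Lambda)$ for $t\geq\Lambda$. This proves the second estimate for $t\geq\Lambda$. For $t<\Lambda$ it follows from contractivity.
\end{proof}

For the converse we construct a linear functional of the state that varies slowly and whose derivative does not contain the control. For $\emptyset\neq S\subset E$ define $b^S\in X$ by
\[
 b^S_i(\omega):=\chi_S(i)\min\{1,\,2\omega/\Delta,\,2(\tau_i-\omega)/\Delta\}.
\]

\begin{lemma}\label{lem:lower}
Let $\emptyset\neq S\subset E$ and $G>0$. Suppose that for every $T>0$ there is $u\in L^2(0,T;U)$ such that the solution of~\eqref{eq:transport},~\eqref{eq:DBC} with $x^0=b^S$ satisfies $\int_0^T\n{x}^2\dd t\leq G\n{b^S}^2$. Then
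\[
 \vol(S)\leq\frac{144\,G^2}{\Delta}\,\Phi(S).
\]
\end{lemma}

\begin{proof}
Put $b:=b^S$, $z:=\chi_S$, $z^-:=(I-\Pi_c)z$ and $z^+:=K^*z^-=K_c^*z$. These vectors are nonnegative, and $|z^+|\leq|z^-|\leq|z|$. Hence
\begin{equation}\label{eq:defect}
 |z-z^-|^2+|z-z^+|^2=2|z|^2-2(z,z^+)+|z^+|^2-|z^-|^2\leq2\Phi(S).
\end{equation}
Let $\psi_i$ be the continuous function that equals $z_i$ on $[\Delta/2,\tau_i-\Delta/2]$, is affine on the two remaining intervals, and has $\psi_i(0)=z_i^-$ and $\psi_i(\tau_i)=z_i^+$. Then $\psi\geq b\geq0$. By~\eqref{eq:defect}, convexity of the square and direct computation, respectively,
\begin{align*}
 \n{\psi'}^2&\leq4\Phi(S)/\Delta,\\
 \n{\psi}^2&\leq\vol(S)-\Delta|z|^2+\tfrac\Delta4\bigl(2|z|^2+|z^-|^2+|z^+|^2\bigr)\leq\vol(S),\\
 \n{b}^2&=\vol(S)-\tfrac23\Delta\, q(S)\geq\tfrac13\vol(S).
\end{align*}
Since $z^-$ is orthogonal to $U$, we have $(x^\inn,z^-)=(x^\out,z^+)$ for every control. By~\eqref{eq:green}, the function $m(t):=\langle x(t),\psi\rangle$ therefore satisfies $\dot m=\langle x,\psi'\rangle$. Averaging $m(0)^2\leq m(t)^2+2\int_0^T|m\dot m|\dd s$ over $t\in(0,T)$ gives
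\[
 \n{b}^4\leq m(0)^2\leq\bigl(\n{\psi}^2/T+2\n{\psi}\n{\psi'}\bigr)\,G\n{b}^2 .
\]
As $T\to\infty$ we obtain $\frac13\vol(S)\leq4G\sqrt{\vol(S)\Phi(S)/\Delta}$, and the claim follows.
\end{proof}

We measure the best achievable performance on a single network by the state cost
\[
 \Gamma:=\sup_{\n{x^0}=1}\ \inf_{u\in L^2(\R_{\geq0},U)}\int_0^\infty\n{x(t)}^2\dd t .
\]

\begin{thm}\label{thm:D}
Consider a family of networks with $K\in\cK$, travel times at least $\Delta$, and Dirichlet coupling~\eqref{eq:DBC}. The following are equivalent.
\begin{itemize}
\item[(i)] The family is domain-uniformly stabilizable.
\item[(ii)] The absorbing feedback $u=-\Pi_cKx^\out$ achieves~\eqref{eq:stab} with constants independent of $L$.
\item[(iii)] $\sup_L\Theta_c<\infty$, that is, there is $\Theta>0$ with $\vol(S)\leq\Theta\,\Phi(S)$ for all $L$ and all $S\subset E$.
\end{itemize}
Moreover, each network satisfies
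\begin{equation}\label{eq:twosided}
 \frac{1}{12}\sqrt{\Delta\Theta_c}\leq\Gamma\leq\frac{2\Theta_c^2}{\Delta}.
\end{equation}
If $\Theta_c<\infty$, the absorbing feedback achieves~\eqref{eq:stab} with $M=\sqrt e$ and $k=\Delta/(4\Theta_c^2)$, and $\n{u}_{L^2(0,\infty)}\leq\n{x^0}$.
\end{thm}

\begin{proof}
\textbf{(iii) $\Rightarrow$ (ii):} The closed loop is $x^\inn=K_cx^\out$. Lemma~\ref{lem:upper} with $P=K_c$ gives~\eqref{eq:stab} with the stated constants.

\noindent\textbf{(ii) $\Rightarrow$ (i):} By~\eqref{eq:absorbed}, the feedback satisfies $\n{u}_{L^2(0,\infty)}\leq\n{x^0}$.

\noindent\textbf{(i) $\Rightarrow$ (iii):} Lemma~\ref{lem:lower} applies to every nonempty $S$ with $G=M^2/(2k)$.

The upper bound in~\eqref{eq:twosided} is the first estimate of Lemma~\ref{lem:upper}. The lower bound follows from Lemma~\ref{lem:lower}, which applies to every $G>\Gamma$.
\end{proof}

\begin{remark}
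(a) For the chain~\eqref{eq:chain} we have $K_c=0$, so $\Theta_c=\max_i(a_i-a_{i-1})/c$. This recovers~\cite[Theorem~2]{OSW}. Domains ending between two access points are covered by extending $x^0$ by zero.

(b) Pipes that leave a perfectly mixing junction have identical rows in $K$. If they are all controlled, the feedback in (ii) gives them the same input. The equivalence therefore also holds when they share one actuator.

(c) There is no need to enumerate subsets in order to check (iii). The level-set argument of Lemma~\ref{lem:cheeger} shows that $2/\Theta(P)$ is the minimum of $\sum_{i,j}q_iP_{ij}|y_i-y_j|+\sum_i\sigma_i(P)y_i$ over all $y\geq0$ with $\sum_iq_i\tau_iy_i=1$. This is a linear program.
\end{remark}

\begin{remark}\label{rem:detect}
Place point sensors at the outlets of the pipes in a set $E_o\subset E$, and let $\Pi_o$ be multiplication by $\chi_{E_o}$. Reversing all pipes gives the dual network, with coupling $K^*$ and controlled set $E_o$. As in~\cite[Remark~3]{OSW}, domain-uniform detectability means domain-uniform stabilizability of the dual family. By Theorem~\ref{thm:D} it is equivalent to $\sup_L\Theta_o<\infty$, where
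\[
 K_o:=K(I-\Pi_o),\qquad\Theta_o:=\Theta(K_o)=\Theta\bigl((I-\Pi_o)K^*\bigr).
\]
\end{remark}

We next identify networks on which (iii) reduces to a condition on distances. Put $F_{ij}=q_iK_{ij}$, and call $i,j$ neighbors if $F_{ij}+F_{ji}>0$. Let $\dist$ be the resulting graph distance on $E$, with closed balls $B_r(i)$. Put
\[
 E_b:=E_c\cup\{i:\sigma_i(K)>0\}.
\]
In a flow network, $E_b$ consists of the pipes that are controlled or exchange fluid with the exterior.

\begin{cor}\label{cor:gap}
In the setting of Theorem~\ref{thm:D}, suppose that there are $\kappa\in(0,1]$ and $v:\N_0\to[1,\infty)$ with $v(r)^{1/r}\to1$ such that, for all $L$, $i$, $j$ and $r$,
\begin{itemize}
\item[(a)] each of the numbers $\sigma_i(K)$ and $F_{ij}+F_{ji}$ is zero or at least $\kappa q_i$,
\item[(b)] $q(B_r(i))\leq v(r)q_i$.
\end{itemize}
Then the family is domain-uniformly stabilizable if and only if $\tau_i$ and $\dist(i,E_b)$ are bounded uniformly in $i$ and $L$.
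\end{cor}

\begin{proof}
By~\eqref{eq:form} and the definition of $\Phi$,
\begin{equation}\label{eq:cut}
 2\Phi(S)\geq2\cE_K(\chi_S)=\sum_{i\in S}\Bigl(\sigma_i(K)+\sum_{j\notin S}(F_{ij}+F_{ji})\Bigr),
\end{equation}
with equality if $S\cap E_c=\emptyset$.

Let $\Theta_c\leq\Theta$. Then $\tau_i\leq\Theta$. If $B_r=B_r(i)$ does not meet $E_b$, then~\eqref{eq:cut} and (A2) give $\Phi(B_r)\leq q(B_{r+1}\setminus B_r)$, and hence $q(B_{r+1})\geq(1+\Delta/\Theta)q(B_r)$. Thus $(1+\Delta/\Theta)^r\leq v(r)$ for all integers $0\le r\leq\dist(i,E_b)$. This bounds the distance.

Conversely, let $\tau_i\leq\bar\tau$ and $\dist(i,E_b)\leq R\in\N$ for all $i$. Given $S$, let $S'$ consist of the elements of $S$ that lie in $E_b$ or have a neighbor outside $S$. A shortest path from $i\in S$ to $E_b$ meets $S'$, so $q(S)\leq v(R)q(S')$. By~\eqref{eq:defect}, $q(S\cap E_c)\leq2\Phi(S)$. By~\eqref{eq:cut} and (a), $\kappa\, q(S'\setminus E_c)\leq2\Phi(S)$. Together these give $\Theta_c\leq4\bar\tau v(R)/\kappa$.
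\end{proof}

The corollary covers, for instance, grids in any fixed dimension on which all nonzero flow rates are comparable. Note that its distance ignores the direction of transport.

\section{Neumann boundary control}\label{sec:N}

Under Neumann coupling both the state and its derivative solve Dirichlet problems. This allows us to reuse the lemmas of Section~\ref{sec:D}.

\medskip
\noindent\textbf{State space and solution formula}.
Let $x^0\in\prod_iH^1(0,\tau_i)$, and let $\xi$ solve~\eqref{eq:transport},~\eqref{eq:DBC} with initial state $(x^0)'$ and control $u$. The solution of~\eqref{eq:transport},~\eqref{eq:NBC} is $x(t):=x^0-\int_0^t\xi(s)\dd s$. Indeed, \eqref{eq:char} gives
\begin{equation}\label{eq:Nsol}
 x_i(\omega,t)=\begin{cases}x_i^0(\omega-t),&t\leq\omega,\\[2pt]
 x_i^0(0)-\int_0^{t-\omega}\xi_i^\inn(s)\dd s,&t>\omega,\end{cases}
\end{equation}
so $x'=\xi$. Moreover,
\begin{equation}\label{eq:N2D}
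 x^\inn(t)-Kx^\out(t)=(x^0)^\inn-K(x^0)^\out-\int_0^tu(s)\dd s .
\end{equation}
For the chain this reduction is used in~\cite{OSW}. On a network, the components of~\eqref{eq:N2D} at uncontrolled inlets are constant in time, so they must vanish if $x$ is to decay in $H^1$. The appropriate state space is therefore
\[
 Y:=\Bigl\{x\in\prod\nolimits_iH^1(0,\tau_i):\ x^\inn-Kx^\out\in U\Bigr\},\qquad\n{x}_Y^2:=\n{x}^2+\n{x'}^2 .
\]
It is invariant by~\eqref{eq:N2D}. If $E_c=E$, as in~\eqref{eq:chain}, the constraint is void.

\medskip
\noindent\textbf{The isoperimetric characterization}.
The criterion is the same as in the Dirichlet case.

\begin{thm}\label{thm:N}
Consider a family of networks with $K\in\cK$, travel times at least $\Delta$, and Neumann coupling~\eqref{eq:NBC}. The following are equivalent.
\begin{itemize}
\item[(i)] The family is domain-uniformly stabilizable in $Y$.
\item[(ii)] The feedback $u=\Pi_c\bigl(x^\inn-K(x')^\out\bigr)$ achieves~\eqref{eq:stab} in $Y$ with constants independent of $L$.
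\item[(iii)] $\sup_L\Theta_c<\infty$.
\end{itemize}
\end{thm}

\begin{proof}
We first solve the closed loop. It reads $\xi^\inn=K_c\xi^\out+\Pi_cx^\inn$. By~\eqref{eq:Nsol} this forces $\frac{\mathrm d}{\mathrm dt}\Pi_cx^\inn=-\Pi_cx^\inn$, that is,
\[
 \Pi_cx^\inn(t)=d(t):=e^{-t}\eta,\qquad\eta:=\Pi_c(x^0)^\inn .
\]
Conversely, the solution of $\xi^\inn=K_c\xi^\out+d$ yields $\Pi_cx^\inn=d$. So the closed loop has a unique solution. Since $x(t)\in Y$, both $x$ and $\xi$ solve~\eqref{eq:gen} with $P=K_c$, $f=0$ and the input $d$.

\noindent\textbf{(iii) $\Rightarrow$ (ii):} By Lemma~\ref{lem:upper}, $\n{\cT_{K_c}(t)}\leq\sqrt e\,e^{-kt}$ with some $k\in(0,1/2]$ independent of $L$. The trace inequality on $(0,\Delta)$ gives $|\eta|^2\leq2\Delta^{-1}\n{x^0}^2+2\Delta\n{(x^0)'}^2$. We apply~\eqref{eq:conv} to $x$ and to $\xi$, with $\gamma_l\leq\sqrt\Delta\,e^{-l\Delta}|\eta|$. Summing the geometric series gives $\n{x(t)}_Y\leq Ce^{-kt}\n{x^0}_Y$ with $C$ depending only on $\Delta$.

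\noindent\textbf{(ii) $\Rightarrow$ (i):} The control $u=d-\Pi_cK\xi^\out$ is square integrable by~\eqref{eq:absorbed}.

\noindent\textbf{(i) $\Rightarrow$ (iii):} The function $b^S$ vanishes at all inlets and outlets, so it lies in $Y$. It satisfies $\n{b^S}_Y^2\leq(1+12/\Delta^2)\n{b^S}^2$. By~\eqref{eq:Nsol} and~\eqref{eq:N2D}, a stabilized trajectory starting at $b^S$ solves~\eqref{eq:transport},~\eqref{eq:DBC} with a continuous $U$-valued control. Hence Lemma~\ref{lem:lower} applies with $G=(1+12/\Delta^2)M^2/(2k)$.
\end{proof}

\section{Optimal boundary control}\label{sec:OC}

We now show that the isoperimetric inequality also characterizes the decay of perturbations in optimal control. Both the controls and the sensors may act at points.

\medskip
\noindent\textbf{Optimality system}.
Fix $\alpha>0$ and $\beta\geq0$, and equip each network with a sensor set $E_o$ as in Remark~\ref{rem:detect}. For $T>0$, $x^0,p^T\in X$ and $f,g\in L^2(0,T;X)$ consider
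\begin{gather*}
 \min_{u\in L^2(0,T;U)}\ \int_0^T\Bigl(\frac\beta2\n{x}^2+\frac12|\Pi_ox^\out|^2+\frac\alpha2|u|^2+\langle g,x\rangle\Bigr)\dd t+\langle p^T,x(T)\rangle\\
 \text{s.t.}\quad\dot x+x'=f,\qquad x^\inn=Kx^\out+u,\qquad x(0)=x^0 .
\end{gather*}
The simulations in~\cite{OSW} concern the chain with $\beta=1$ and $E_o=\emptyset$. The cost is continuous and strongly convex in $u$, so there is a unique minimizer. Define the adjoint state $p$ by the second line below. By~\eqref{eq:green}, the gradient of the cost is $\alpha u+\Pi_cp^\inn$. The minimizer is thus characterized by
\begin{equation}\label{eq:opt}
\begin{aligned}
 \dot x+x'&=f,& x^\inn&=Kx^\out+u,& x(0)&=x^0,\\
 -\dot p-p'&=\beta x+g,\quad& p^\out&=K^*p^\inn+\Pi_ox^\out,\quad& p(T)&=p^T,\\
 \alpha u&=-\Pi_cp^\inn .
\end{aligned}
\end{equation}
The reflection $(\omega,t)\mapsto(\tau_i-\omega,T-t)$ exchanges inlets and outlets and turns the second line into a system of the form~\eqref{eq:gen}. Since~\eqref{eq:opt} is linear, it also describes the change of the optimal solution caused by a perturbation $(x^0,p^T,f,g)$ of the data.

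\medskip
\noindent\textbf{Characterization of exponential decay}.
A \emph{weight} is a collection $\phi$ of Lipschitz functions $\phi_i$ on $[0,\tau_i]\times[0,T]$ such that $|\dot\phi_i+\phi_i'|\leq1$ almost everywhere and
\begin{equation}\label{eq:weight}
 \phi_i(0,t)=\phi_j(\tau_j,t)\quad\text{whenever }K_{ij}>0 .
\end{equation}
We write $\n{x}_T:=\max_{0\le t\le T}\n{x(t)}+\n{x}_2$.

\begin{thm}\label{thm:OC}
Consider a family of networks with $K\in\cK$ and travel times at least $\Delta$. The following are equivalent.
\begin{itemize}
\item[(i)] There are $C,\mu>0$ such that for all $L$, all $T>0$, all data and all weights $\phi$, the solution of~\eqref{eq:opt} satisfies, with $\rho:=e^{\mu\phi}$,
\begin{equation}\label{eq:decay}
\begin{split}
 &\n{\rho x}_T+\n{\rho p}_T+\n{\rho^\inn u}_2\\
 &\qquad\leq C\bigl(\n{\rho(0)x^0}+\n{\rho(T)p^T}+\n{\rho f}_2+\n{\rho g}_2\bigr).
\end{split}
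\end{equation}
\item[(ii)] Estimate~\eqref{eq:decay} holds for $\rho\equiv1$ with $C$ independent of $L$, $T$ and the data.
\item[(iii)] $\sup_L\Theta_c<\infty$ and, in the case $\beta=0$, also $\sup_L\Theta_o<\infty$.
\end{itemize}
\end{thm}

\begin{proof}
\textbf{(iii) $\Rightarrow$ (ii):} For $\rho\equiv1$, let $N$ be the left-hand side of~\eqref{eq:decay} and let $D$ be the bracket on the right. Integrating~\eqref{eq:green} and inserting~\eqref{eq:opt} gives
\begin{align*}
 Q^2&:=\beta\n{x}_2^2+\n{\Pi_ox^\out}_2^2+\alpha\n{u}_2^2\\
 &\phantom{:}=\langle x^0,p(0)\rangle-\langle x(T),p^T\rangle+\int_0^T\bigl(\langle f,p\rangle-\langle g,x\rangle\bigr)\dd t\leq DN .
\end{align*}
The constants $C_1,C_2,\dots$ below do not depend on $L$, $T$ or the data. If $\beta>0$, then $\n{x}_2\leq Q/\sqrt\beta$. If $\beta=0$, we write
\[
 x^\inn=K_ox^\out+\bigl(K\Pi_ox^\out+u\bigr)
\]
and apply Lemma~\ref{lem:upper} and~\eqref{eq:iss} with $P=K_o$. In both cases~\eqref{eq:sup} then gives $\n{x}_T\leq C_1(D+Q)$. The adjoint boundary condition can be written as
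\[
 p^\out=K_c^*p^\inn+\bigl(\Pi_ox^\out-\alpha K^*u\bigr).
\]
After reflection, Lemma~\ref{lem:upper}, \eqref{eq:iss} and~\eqref{eq:sup} apply with $P=K_c^*$. They give $\n{p}_T\leq C_2(D+Q)$. Altogether $N\leq C_3(D+\sqrt{DN})$, and hence $N\leq C_4D$.

\noindent\textbf{(ii) $\Rightarrow$ (i):} Let $C_0$ be the constant in (ii), and put $h:=\dot\phi+\phi'$. By~\eqref{eq:weight}, multiplication by $\rho$ preserves the boundary conditions in~\eqref{eq:opt}. Thus $(\rho x,\rho p,\rho^\inn u)$ solves~\eqref{eq:opt} with the data
\[
 \rho(0)x^0,\qquad\rho(T)p^T,\qquad\rho f+\mu h\rho x,\qquad\rho g-\mu h\rho p .
\]
We apply (ii) to this solution. All norms are finite because $\rho$ is bounded. For $\mu=1/(2C_0)$ the two terms containing $h$ are absorbed by the left-hand side, and~\eqref{eq:decay} follows with $C=2C_0$.

\noindent\textbf{(i) $\Rightarrow$ (iii):} Take $\phi=0$ and $f=g=0$. For $x^0=b^S$ and $p^T=0$ we get $\n{x}_2\leq C\n{b^S}$ for every $T$. Lemma~\ref{lem:lower} yields $\Theta_c\leq144\,C^4/\Delta$. If $\beta=0$, take also $x^0=0$ and $p^T=b^S$. The reflected adjoint state is then a trajectory of the dual network that starts at $b^S$ and has the control $\Pi_ox^\out(T-\cdot)$. It satisfies $\n{p}_2\leq C\n{b^S}$. Lemma~\ref{lem:lower} for the dual network yields $\Theta_o\leq144\,C^4/\Delta$.
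\end{proof}

To read~\eqref{eq:decay} as spatial decay, glue the outlet of $j$ to the inlet of $i$ whenever $K_{ij}>0$, and suppose that the resulting metric graph is connected. The distance to a nonempty subset $Z$ of this graph is a weight. If a perturbation is supported in $Z$, its effect on state, adjoint state and control at distance at least $r$ from $Z$ is therefore at most $Ce^{-\mu r}$ times its size. The weight $\phi=\min\{t,T-t\}$ gives the corresponding decay in time for perturbations of $x^0$ and $p^T$.

\section{Examples}\label{sec:ex}

The following flow networks show that the exponents in~\eqref{eq:twosided} are optimal and that distances cannot replace $\Theta_c$ in general. Unless stated otherwise, $\tau_i=\Delta=1$.

\begin{example}[The upper exponent]
Let $E=\{1,\dots,n\}$, $E_c=\emptyset$ and $q_i=1$. Let $K_{ij}=1/2$ for $|i-j|=1$ and $K_{ij}=0$ otherwise. Then $\Phi(S)$ is the number of maximal intervals of $S$, so $\Theta_c=n$. For $x_i^0\equiv\sin\frac{i\pi}{n+1}$ we have $x(l)=\lambda^lx^0$ at integer times $l$, where $\lambda=\cos\frac\pi{n+1}$. Since the norm is non-increasing,
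\[
 \Gamma\geq\sum_{l\geq1}\lambda^{2l}=\cot^2\frac\pi{n+1}\sim\frac{\Theta_c^2}{\pi^2}\qquad(n\to\infty).
\]
If all travel times are changed to $1/n$, then $\Theta_c=1$ while $\Gamma\geq\frac1n\cot^2\frac\pi{n+1}\to\infty$. So the common lower bound $\Delta$ cannot be dropped from Theorem~\ref{thm:D}.
\end{example}

\begin{example}[The lower exponent]
Consider two loops at one perfectly mixing junction: $E=\{1,2\}$, $q=(1-\varepsilon,\varepsilon)$ with $0<\varepsilon<1$, $K_{ij}=q_j$ and $E_c=\{2\}$. Checking the three nonempty subsets gives $\Theta_c=1/\varepsilon$. The mixed concentration $m:=q_1x_1^\out+q_2x_2^\out$ satisfies
\[
 m(t+1)=m(t)+\varepsilon u_2(t),\qquad \int_0^1m^2\dd t\leq\n{x^0}^2 .
\]
Choose $u_2=-\varepsilon^{-1/2}m$. Then $m(t+1)=(1-\sqrt\varepsilon)m(t)$ and $|x^\inn|^2\leq2m^2$, so
\[
 \int_0^\infty\n{x}^2\dd t\leq\n{x^0}^2+2\int_0^\infty m^2\dd t\leq\bigl(1+2\varepsilon^{-1/2}\bigr)\n{x^0}^2 .
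\]
Hence $\Gamma\leq3\sqrt{\Theta_c}$. The absorbing feedback only gives $m(t+1)=(1-\varepsilon)m(t)$, so other controls can be much faster. Nevertheless, by Theorem~\ref{thm:D}, the family indexed by $\varepsilon$ is not domain-uniformly stabilizable, although each pipe leads directly to the control. Bounded distances are thus not sufficient.
\end{example}

\begin{example}[Unbounded distances]
Index the pipes by the vertices of a ball of radius $n$ in the $3$-regular tree, and let $E_c$ be the set of leaves. Put $q_i=1$, $K_{ij}=1/3$ for adjacent vertices, and $K_{ij}=0$ otherwise. A set of $l$ vertices spans fewer than $l$ edges, so $\Phi(S)\geq\frac13\vol(S)$ and $\Theta_c\leq3$. The family is domain-uniformly stabilizable, although the central pipe has distance $n$ from $E_b=E_c$. Bounded distances are thus not necessary.
\end{example}

\section{Conclusions}

For positive passive transport networks with travel times bounded from below, one isoperimetric inequality decides domain-uniform stabilizability under Dirichlet and Neumann coupling. Together with its counterpart for the sensors, it also decides the uniform exponential decay of perturbations in optimal Dirichlet boundary control. Couplings with entries of both signs, which arise for wave equations, and couplings that amplify the energy are not covered here.

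\end{document}
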